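# The Uncapacitated Euclidean Hub Location Polytope: Strength of the Clique Facets and Limits of Subexponential Linear Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set packing polytope that Marín (2005) associated with the uncapacitated Euclidean hub location problem is studied, in order to measure how much can be gained beyond its clique facets. Relaxations are compared in the worst case over all nonnegative objective functions on this polytope.

Three families of clique facets are shown to approximate the polytope within a factor of 5, for any number of locations and hubs. In the other direction, valid inequalities with binary coefficients are constructed which the clique relaxation violates by a factor arbitrarily close to $1/(1-\exp(-1/4))=4.5208\ldots$ Any fixed smaller factor requires $2^{n^{\Omega(1)}}$ inequalities for $n$ locations and a sufficiently large constant number of hubs, even with additional variables. For objective functions involving at most one route per origin–destination pair, the upper and lower bounds meet at 4.

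**Key words:** Extended formulations, Facets, Hub location, Imperfection ratio, Set packing.

## 0. Introduction

In the uncapacitated multiple allocation hub location problem, a set of hubs is opened and the flow between every two locations is routed through one or two of them. Its four-index formulation goes back to Campbell (1994). Hamacher et al. (2004) and Marín et al. (2006) tightened it by polyhedral methods.

Marín (2005) observed that, when the costs between hubs satisfy the triangle inequality, the routes leaving an origin may be assumed to form a tree, and so may the routes entering a destination. He added the corresponding constraints, obtained a new set packing polytope $P^{nq}$ for $n$ locations and $q$ potential hubs, and studied its clique facets. More recently, Landete and Peiró (2024) found further clique inequalities for four-index hub models, and Fernández and Zerega (2025) attained the bound of Hamacher et al. with fewer variables. To our knowledge, no bound independent of $n$ and $q$ was known on the strength of the remaining facets of $P^{nq}$, nor any lower bound on the size of its approximations.

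Both are provided here. Following Goemans (1995), a relaxation is measured by the largest factor by which it violates a valid inequality. For the relaxation given by all cliques, this is the imperfection ratio of the intersection graph (Gerke and McDiarmid, 2001). Put

$$\tau=\frac1{1-\exp(-1/4)}=4.5208\ldots$$

The results are the following.

1. Three of Marín's families imply every facet of $P^{nq}$ up to a factor of 5. For points whose routing variables are uniformly small, the factor tends to $\tau$.
2. No factor below $\tau$ holds for all $n$ and $q$, even for such points, and even after adding every valid inequality that concerns a single origin or a single destination.
3. For a large enough constant number of hubs, every linear formulation with factor $\tau-\varepsilon$ has $2^{n^{\Omega(1)}}$ inequalities.
4. For inequalities with at most one route per origin–destination pair, the factor 5 in the first result and the factor $\tau$ in the next two can all be replaced by 4. In this case the clique facets are optimal among formulations of size $2^{n^{o(1)}}$.

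For unrestricted points and inequalities, the exact constant in $[\tau,5]$ is not determined. The results concern the polytope under arbitrary nonnegative objectives. They are not bounds on the duality gap of the cost minimization problem.

Several known ideas are used. The rounding combines the random bipartition familiar from the maximum directed cut problem with the correlated sampling of Broder (1997) and Kleinberg and Tardos (2002). Lemma 3 is related to the optimality of correlated sampling (Bavarian et al., 2020), and the route sets of Section 3.2 imitate the partition systems of Feige (1998). The size bound is a reduction, in the spirit of Braun et al. (2018), from a theorem of Kothari et al. (2017).

Section 1 describes the polytope. The upper bounds are proved in Section 2, the new inequalities are constructed in Section 3, and arbitrary linear formulations are treated in Section 4. Some open questions close the paper.

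## 1. The Polytope and its Relaxations

### 1.1. THE SET PACKING FORMULATION

Let $N=\{1,\dots,n\}$ be the locations and $M=\{1,\dots,q\}$ the potential hubs. A *route* is a pair $e=(k,m)\in M^2$, and it is a *loop* if $k=m$. The variable $x_{ijkm}$, also written $x_{ije}$, indicates that the pair $(i,j)$ uses this route. The variable $y'_k$ indicates that hub $k$ is closed. The polytope $P^{nq}$ is the convex hull of the binary solutions of

$$\sum_e x_{ije}\le1,\qquad x_{ijkm}+y'_k\le1,\qquad x_{ijkm}+y'_m\le1, \tag{1}$$

$$x_{ijkm}+x_{ij'\ell m}\le1,\qquad x_{ijkm}+x_{ij'\ell k}\le1\qquad(\ell\ne k), \tag{2}$$

$$x_{ijkm}+x_{i'jk\ell}\le1,\qquad x_{ijkm}+x_{i'jm\ell}\le1\qquad(\ell\ne m), \tag{3}$$

where all indices range freely. Constraints (2) and (3) are Marín's tree constraints.

A *plan* is a map $f:M\to M$. As an origin plan, it *admits* $(k,m)$ if $f(m)=f(k)=k$. As a destination plan, it admits $(k,m)$ if $f(k)=f(m)=m$.

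LEMMA 1. *A binary vector satisfies (2) and (3) if and only if there are origin plans $f_i$ and destination plans $g_j$ such that $x_{ije}=1$ implies that $f_i$ and $g_j$ admit $e$.*

*Proof.* A route $(k,m)$ used by origin $i$ prescribes the values $f_i(m)=k$ and $f_i(k)=k$. Two routes prescribe different values at some hub exactly when they appear together in a constraint (2). Destinations are symmetric. □

### 1.2. CLIQUE FACETS AND THEIR STRENGTH

Let $Q^{nq}$ be the set of nonnegative vectors satisfying $\sum_e x_{ije}\le1$ for all $i,j$, together with

$$y'_a+\sum_m x_{i,j(a),a,m}+\sum_{k\ne a}x_{i,j(k),k,a}\le1, \tag{4}$$

$$y'_a+\sum_k x_{i(a),j,k,a}+\sum_{m\ne a}x_{i(m),j,a,m}\le1 \tag{5}$$

for all $a\in M$, all $i,j\in N$ and all maps $i(\cdot),j(\cdot):M\to N$. These are the clique facets (19)–(21) of Marín (2005).

A *relaxation* is a polyhedron $K\supseteq P^{nq}$. Its *size* is the least number of inequalities in a linear system, possibly with additional variables, that projects onto $K$. Introducing variables for the maxima over $j(\cdot)$ and $i(\cdot)$ shows that $Q^{nq}$ has size $O(n^2q^2)$. Define

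$$\operatorname{gap}(K)=\sup_{\gamma\ge0,\ \gamma\ne0}\ \frac{\sup\{\gamma\cdot(x,y'):(x,y')\in K\}}{\max\{\gamma\cdot(x,y'):(x,y')\in P^{nq}\}}.$$

A set packing polytope is described by nonnegativity and by inequalities with nonnegative coefficients. Hence $\operatorname{gap}(Q^{nq})\le t$ means that $Q^{nq}\subseteq tP^{nq}$.

Call $\gamma$ *thin* if, for each pair $(i,j)$, at most one variable $x_{ije}$ has a nonzero coefficient. The supremum restricted to thin vectors is denoted by $\operatorname{gap}_1(K)$.

## 2. Upper Bounds

### 2.1. A LEMMA ON POISSON PROCESSES

Consider a finite set $R$, partitioned into groups $R_k$, and finitely many independent Poisson processes, called *streams*. The points of each stream *kill* a prescribed subset of $R$. Every $e\in R$ owns a different stream, of rate $s_e>0$, which kills at least the whole group of $e$. Let $d_e$ be the total rate of the streams that kill $e$. Say that $e$ *wins* if the first point that kills it belongs to its own stream.

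LEMMA 2. *For all real numbers $\theta_e$,*

$$\Pr(\text{some } e \text{ wins})\ \ge\ 2\sum_e\theta_es_e-\sum_e\theta_e^2s_ed_e-\sum_{(e,e')}\theta_e\theta_{e'}s_es_{e'}, \tag{6}$$

*where the last sum runs over the ordered pairs lying in different groups.*

*Proof.* Assume $R\neq\emptyset$. For $W\subseteq R$ put $W_k=W\cap R_k$, $s(W)=\sum_{e\in W}s_e$ and

$$P_k(W)=\sum_{e\in W_k}\frac{s_e}{d_e},\qquad o_k(W)=\frac{P_k(W)}{1-P_k(W)},\qquad \Lambda(W)=\sum_ko_k(W).$$

Since $d_e\ge s(R_k)$ for $e\in R_k$, we have $P_k\le1$. We may assume $P_k<1$, by adding a stream that kills everything and letting its rate tend to zero.

Let $\psi(W)$ be the probability that no element of $W$ wins. We prove $\psi(W)\le1/(1+\Lambda(W))$ by induction on $|W|$, the empty case being clear. Let $b$ range over the streams that kill some element of $W$ and are not owned by an element of $W$. Denote the rate of $b$ by $\lambda_b$, and the set of elements of $W$ that it spares by $W^b$. Conditioning on the first point that kills an element of $W$ gives

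$$\Big(s(W)+\sum_b\lambda_b\Big)\psi(W)=\sum_b\lambda_b\,\psi(W^b).$$

It is therefore enough to show that

$$\sum_b\lambda_b\,\frac{\Lambda(W)-\Lambda(W^b)}{1+\Lambda(W^b)}\le s(W). \tag{7}$$

The fraction in (7) is at most

$$\sum_k\frac{o_k(W)-o_k(W^b)}{1+o_k(W^b)}=\sum_k\frac{P_k(W)-P_k(W^b)}{1-P_k(W)}.$$

The streams $b$ that kill a given $e\in W_k$ have total rate at most $d_e-s(W_k)$. Thus

$$\sum_b\lambda_b\big(P_k(W)-P_k(W^b)\big)\le\sum_{e\in W_k}\frac{s_e}{d_e}\big(d_e-s(W_k)\big)=s(W_k)\big(1-P_k(W)\big),$$

and (7) follows.

Now take $W=R$, $a_k=\sum_{e\in R_k}\theta_es_e$ and $a=\sum_ka_k$. The Cauchy–Schwarz inequality gives $\sum_{e\in R_k}\theta_e^2s_ed_e\ge a_k^2/P_k$ and $\sum_ka_k^2/o_k\ge a^2/\Lambda$. The right hand side of (6) is then at most

$$2a-a^2-\sum_k\frac{a_k^2}{o_k}\ \le\ 2a-a^2\Big(1+\frac1\Lambda\Big)\ \le\ \frac{\Lambda}{1+\Lambda}\ \le\ 1-\psi(R).\qquad\square$$

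### 2.2. ROUNDING A FRACTIONAL POINT

Let $(x,y')\in Q^{nq}$, and put $z_i(k,m)=\max_jx_{ijkm}$ and $w_j(k,m)=\max_ix_{ijkm}$. By (4) and (5),

$$y'_a+\sum_kz_i(k,a)\le1,\qquad y'_a+\sum_mw_j(a,m)\le1. \tag{8}$$

Plans are built as follows, all random choices being independent.

1. Place each hub in $M_1$ or in $M_2$, with probability $1/2$ each.
2. For each hub $a$, draw $U_a$ uniformly from $[0,1]$. Close $a$ if $U_a>1-y'_a/4$.
3. On each route in $M_1\times M_2$, run a Poisson process of rate one. Give each point a uniform *height* in $[0,1]$.
4. Set $f_i(a)=a$ if $a\in M_1$ or $U_a<z_i(a,a)/4$. Otherwise find the earliest point lying on a route $(k,a)$ with height below $z_i(k,a)$, and set $f_i(a)=k$.
5. Set $g_j(a)=a$ if $a\in M_2$ or $U_a<w_j(a,a)/4$. Otherwise find the earliest point lying on a route $(a,m)$ with height below $w_j(a,m)$, and set $g_j(a)=m$.

If no suitable point exists in step 4 or 5, the plan fixes $a$. A route is *available* to $(i,j)$ if $f_i$ and $g_j$ admit it and its hubs are not closed.

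PROPOSITION 1. *Fix a pair $(i,j)$ and a set $R$ of routes, and let $X=\sum_{e\in R}x_{ije}$. The probability that some route of $R$ is available to $(i,j)$ is at least*

*(a) $X/(4+X)$ in all cases;*

*(b) $X/4$, if $|R|=1$;*

*(c) $(1-4\delta^{1/3})(1-\exp(-X/4))$, if all coordinates of $x$ are at most $\delta<1/64$.*

*Proof.* Drop the indices $i,j$, and discard the routes with $x_e=0$. Let $X_0$ and $X_1$ be the contributions to $X$ of the loops and of the other routes.

A loop $(a,a)$ is available whenever $U_a<x_{aa}/4$. Let $E$ be the event that this inequality fails for every loop of $R$. Then

$$\Pr(E)=\prod_{(a,a)\in R}(1-x_{aa}/4)\le\exp(-X_0/4).$$

From now on $e=(k,m)$ denotes a route of $R$ with $k\ne m$. Call it *active* if $k\in M_1$ and $m\in M_2$. Put

$$\alpha_e=\tfrac12\big(y'_m+z(m,m)+y'_k+w(k,k)\big),\qquad \beta_e=1-\alpha_e/2\ge\tfrac12,$$

$$d_e=x_e+\sum_{a\in M_1\setminus\{k,m\}}z(a,m)+\sum_{a\in M_2\setminus\{k,m\}}w(k,a).$$

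The variable $d_e$ is independent of whether $e$ is active. By (8) and $x_e\le\min\{z(e),w(e)\}$,

$$\mathbf E\,d_e\le1-\alpha_e\le\beta_e. \tag{9}$$

Say that an active route $e$ is killed by

- the points on $e$ of height below $x_e$,
- the points on another route $(a,m)$ of height below $z(a,m)$, and
- the points on another route $(k,a)$ of height below $w(k,a)$.

Their total rate is $d_e$. The route *leads* if the first of these points lies on $e$. It *wins* if, moreover, that point has height below $\beta_ex_e$. Two leading routes share no hub, because the earlier of their two points would kill both.

A leading route is available if $U_m\in[z(m,m)/4,\,1-y'_m/4]$ and $U_k\in[w(k,k)/4,\,1-y'_k/4]$. Given $E$ and the set of leading routes, these events are independent and have probabilities at least $\beta_e$. Given the set of leading routes, they also win independently, with probabilities exactly $\beta_e$. Therefore

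$$\Pr(\text{no route of }R\text{ is available})\le\Pr(E)\Pr(\text{no route wins}). \tag{10}$$

(a) Fix the partition of the hubs, and split the points into streams by route and height interval. Apply Lemma 2 to the active routes, with $s_e=\beta_ex_e$ and $\theta_e=\theta/\beta_e$. Do this once grouping by first hub and once grouping by second hub, and average the two bounds.

In the last sum of (6), two routes with no common hub then have weight 1, and they are both active with probability $1/16$. Two routes with the same first hub or the same second hub have weight $1/2$, and they are both active with probability $1/8$. Other pairs are never both active. Taking expectations and using (9),

$$\Pr(\text{some route wins})\ge\frac{\theta X_1}2-\frac{\theta^2X_1}4-\frac{\theta^2X_1^2}{16}.$$

For $\theta=4/(4+X_1)$ this equals $X_1/(4+X_1)$. Hence the right hand side of (10) is at most $(1+X_0/4)^{-1}(1+X_1/4)^{-1}\le(1+X/4)^{-1}$.

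(b) The case of a loop has been seen. Any other route wins with probability $\frac14\beta_ex_e\,\mathbf E(1/d_e)\ge x_e/4$, by Jensen's inequality and (9).

(c) Put $\kappa=\delta^{1/3}$. Give each route an extra stream of rate $\kappa$ that kills only that route; this makes winning harder. Order the routes, fix $e=(k,m)$, and let $\psi$ be the probability that no earlier route wins.

Delete all points lying on routes through $k$ or $m$. Let $B$ be the event that, after this deletion, no earlier route avoiding $k$ and $m$ wins. For such a route $e'$, the deletion lowers the killing rate by at most $2\delta$. It therefore raises the probability of winning by at most $(x_{e'}/4)\,2\delta/\kappa^2$. Consequently $\Pr(B)\ge\psi-\kappa$.

If $e$ wins and $B$ occurs, then no earlier route wins. The event $B$ does not depend on where $k$ and $m$ are placed, and given the partition it is independent of whether $e$ wins. So $e$ is the first winner in the order with probability at least

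$$\frac{x_e}4\,\mathbf E\Big[\mathbf 1_B\,\frac{\beta_e}{d_e+\kappa}\Big]\ \ge\ \frac{x_e}4\Big(\Pr(B)-2\kappa-2\,\mathbf E(d_e-\mathbf Ed_e)^+\Big)\ \ge\ \frac{x_e}4(\psi-4\kappa).$$

Here we used $1/t\ge2-t$, inequality (9) and $\operatorname{Var}d_e\le\delta/2$. Passing $e$ thus replaces $\psi-4\kappa$ by at most $(1-x_e/4)(\psi-4\kappa)$. It follows that

$$\Pr(\text{no route wins})\le4\kappa+(1-4\kappa)\exp(-X_1/4),$$

and (10) completes the proof. □

THEOREM 1. *For all $n$ and $q$,*

$$Q^{nq}\subseteq5P^{nq}\qquad\text{and}\qquad\operatorname{gap}_1(Q^{nq})\le4.$$

*Moreover, if $(x,y')\in Q^{nq}$ and all coordinates of $x$ are at most $\delta<1/64$, then $\tau^{-1}(1-4\delta^{1/3})(x,y')\in P^{nq}$.*

*Proof.* Given $\gamma\ge0$, let every pair take an available route of largest coefficient, if it has one. Together with the closed hubs, this is a feasible solution by Lemma 1. Hub $a$ is closed with probability $y'_a/4$. By Proposition 1(a) and $X\le1$, the expected contribution of $(i,j)$ is

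$$\int_0^\infty\Pr(\text{some } e\text{ with }\gamma_{ije}>t\text{ is available})\,dt\ \ge\ \frac15\sum_e\gamma_{ije}x_{ije}.$$

The other two statements follow in the same way from parts (b) and (c), since $1-\exp(-X/4)\ge X/\tau$ on $[0,1]$. □

## 3. Valid Inequalities Far from the Clique Facets

### 3.1. PATTERNS

Fix positive integers $r,H,C,q_0$. Let $\Gamma=\{-1,1\}^r$, with coordinatewise multiplication. Its $L=2^r$ elements are called *labels*. Take disjoint sets of vertices $V_0,\dots,V_H$, where $V_t$ consists of one class of $C^{t+1}$ vertices for each label. A *pattern* specifies

- for each $v\in V_t$ with $t\ge1$, and each label $l$ other than that of $v$, a *parent* of $v$ in class $l$ of $V_{t-1}$;
- an injective map $h$ from the vertices to a block of $q_0$ hubs.

If $u$ is the parent of $v$ in class $l$, the route $(h(u),h(v))$ is an *arc of label $l$*. No vertex of label $l$ has a parent of label $l$. Hence one origin plan admits all arcs of label $l$, and the same map, as a destination plan, admits their reversals.

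A *test arc of label $l$* is obtained by choosing $t$ uniformly in $\{1,\dots,H\}$, choosing $v$ uniformly among the vertices of $V_t$ whose label is not $l$, and taking the arc of label $l$ that enters $v$. For a uniformly random pattern, it is uniform on the set $A$ of ordered pairs of distinct hubs of the block.

Let an origin plan be chosen as an arbitrary, possibly randomized, function of a uniformly random pattern. The plan may act on a larger set of hubs. Then draw a test arc of uniformly random label. Denote by $p(e)$ the probability that the plan admits the test arc, given that this arc is $e$. Define $\bar p(e)$ in the same way, from any rule for destination plans and the reversed test arc.

LEMMA 3. *For every $\eta>0$, the parameters can be chosen, with $r$ as large as desired, so that any two such rules satisfy*

$$L\cdot\mathbf E_{e\in A}\big[p(e)\bar p(e)\big]\le\tfrac14+\eta.$$

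*Proof.* We may draw the values of $h$ independently, and declare that nothing is admitted when $h$ is not injective. This multiplies the left hand side, now averaged over all pairs of hubs of the block, by a factor that tends to 1 as $q_0\to\infty$. The parameter $q_0$ is chosen last.

Call a vertex a *root* if $h$ is injective and the origin plan fixes its hub. Let $\rho(k)$ be the probability that a vertex is a root given that its hub is $k$, the vertex being uniform in a uniformly chosen level among $V_0,\dots,V_{H-1}$. Using $V_1,\dots,V_H$ instead changes this probability by at most $1/H$.

At most one admitted arc enters any vertex. If there is one, its tail is a root and its head is not. In particular, with $D=L-1$,

$$D\,\mathbf E_k\,p(k,m)\le1\quad\text{for every } m. \tag{11}$$

Fix $0<\delta\le1$ and put $a(k,m)=p(k,m)/(\rho(k)+\delta)\le1/\delta$. Choose $t$ uniformly in $\{1,\dots,H\}$ and $v$ uniformly in $V_t$. Then

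$$D\,\mathbf E_k[p(k,m)a(k,m)]=\int_0^{1/\delta}\Pr\big(\text{an admitted arc }(k,m)\text{ with }a(k,m)>\theta\text{ enters }v\ \big|\ h(v)=m\big)\,d\theta. \tag{12}$$

The integrand is at most $1-\rho(m)+1/H$. It is also at most the conditional probability $b(m,\theta)$ that some parent $u$ of $v$ is a root with $a(h(u),m)>\theta$.

To bound $b$, fix $t$. Let $Y$ list the hubs of $V_{t-1}$, and let $Z$ be the set of roots in $V_{t-1}$. For $v\in V_t$, let $\Xi_v$ consist of $h(v)$ and the parents of $v$. The $\Xi_v$ are independent of each other and of $Y$, so their mutual informations with $Z$ satisfy

$$\sum_{v\in V_t}I(\Xi_v;Z\mid Y)\le|V_{t-1}|\ln2.$$

By Pinsker's inequality, making $\Xi_v$ independent of $(Y,Z)$ changes the joint law by at most $C^{-1/2}$ in total variation, on average over $v$. This changes $b(m,\theta)$ by at most $2C^{-1/2}$ in absolute value, on average over $m$.

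After this change, and given $Y$, $Z$ and $h(v)=m$, the probability in question is at most $1-\prod_l(1-s_l)$. Here $s_l$ is the fraction of class $l$ of $V_{t-1}$ formed by roots $u$ with $a(h(u),m)>\theta$. All $s_l\in[0,1]$ satisfy

$$1-\prod_l(1-s_l)\le1-\exp\Big(-\sum_ls_l\Big)+2\max_ls_l. \tag{13}$$

Indeed, this is trivial if $s^*=\max_l s_l\ge1/2$. Otherwise, with $S=\sum_ls_l$, the product is at least $\exp(-S(1+2s^*))\ge\exp(-S)-2s^*$.

The mean of $\sum_ls_l$ over $t$, $Y$ and $Z$ is

$$\mu(m,\theta)=L\,\mathbf E_k\big[\rho(k)\mathbf 1(a(k,m)>\theta)\big].$$

Also, $s_l$ is at most an average of at least $C$ independent indicators $\mathbf 1(a(h(u),m)>\theta)$. By (11), their mean is at most $\min\{1,1/(D\delta\theta)\}$. Bounding the largest deviation by the root of the sum of squares,

$$\mathbf E\max_ls_l\le\min\{1,1/(D\delta\theta)\}+\sqrt{L/C}.$$

Insert these estimates in (12) and use the concavity of $1-\exp(-s)$. This gives

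$$D\,\mathbf E_k[pa]\le\int_0^\infty\min\{1-\rho(m),\,1-\exp(-\mu(m,\theta))\}\,d\theta+\varepsilon(m), \tag{14}$$

where $\varepsilon(m)\ge0$ has mean at most

$$\bar\varepsilon=\frac1\delta\Big(\frac1H+4\sqrt{L/C}+\frac{2(1+\ln D)}D\Big).$$

With $T=\ln(1/\rho(m))\in[0,\infty]$, the integrand in (14) equals

$$\int_0^{\min\{\mu,T\}}\exp(-s)\,ds\ \le\ \theta\mu+\int_0^T(\exp(-s)-\theta)^+ds.$$

Integrated over $\theta$, the first term gives $\frac L2\mathbf E_k[\rho(k)a^2]\le\frac L2\mathbf E_k[pa]$, and the second gives $(1-\rho(m)^2)/4$. Hence

$$(L-2)\,\mathbf E_k\frac{p(k,m)^2}{\rho(k)+\delta}\le\frac{1-\rho(m)^2}2+2\varepsilon(m). \tag{15}$$

The symmetric inequality holds for $\bar p$, with $k$ and $m$ exchanged and with a function $\sigma$ in place of $\rho$. Since

$$2p\bar p\le\frac{\sigma(m)+\delta}{\rho(k)+\delta}\,p^2+\frac{\rho(k)+\delta}{\sigma(m)+\delta}\,\bar p^2,$$

the two inequalities yield

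$$(L-2)\,\mathbf E[p\bar p]\le\tfrac14\,\mathbf E\big[\sigma(1-\rho^2)+\rho(1-\sigma^2)\big]+\delta/2+4\bar\varepsilon,$$

where $\rho$ and $\sigma$ are evaluated at the same uniformly random hub. The bracket equals $(\rho+\sigma)(1-\rho\sigma)\le(1+\rho\sigma)(1-\rho\sigma)\le1$. It remains to take $\delta$ small, then $L$ and $H$ large, then $C$ large. □

### 3.2. SETS OF ROUTES

Two cases are treated together. In the *general case* put $(\lambda,t^*)=(1,\tau)$, and in the *thin case* put $(\lambda,t^*)=(1/L,4)$.

PROPOSITION 2. *In either case, for every $\eta\in(0,1)$ there are an arbitrarily large $r$, a number $q$ of hubs, a finite set $\Omega$, plans $\phi^l_\omega$ and sets of routes $R^\pi_{\omega\omega'}$ (for $l,\pi\in\Gamma$ and $\omega,\omega'\in\Omega$) with the following properties.*

*(i) The routes of $R^\pi_{\omega\omega'}$ carry distinct labels. The route of label $l$, if present, is admitted by the origin plan $\phi^l_\omega$ and by the destination plan $\phi^{\pi l}_{\omega'}$. In the thin case $|R^\pi_{\omega\omega'}|\le1$.*

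*(ii) For all $\pi$ and $l$, a route of label $l$ is present for at least a fraction $\lambda(1-\eta)$ of the pairs $(\omega,\omega')$.*

*(iii) For families $f=(f_\omega)$ of origin plans and $g=(g_{\omega'})$ of destination plans, let $\operatorname{val}_\pi(f,g)$ be the fraction of pairs for which $f_\omega$ and $g_{\omega'}$ admit a common route of $R^\pi_{\omega\omega'}$. Then, for all $f$ and $g$,*

$$\mathbf E_{\pi\in\Gamma}\operatorname{val}_\pi(f,g)\le\lambda(1/t^*+\eta).$$

*Proof.* Apply Lemma 3 with $\eta/4$, taking $4/\sqrt L\le\eta/4$. Use $J$ disjoint blocks of hubs, so that $q=Jq_0$. Take $J$ so large that $\kappa=\sqrt{|A|/J}$ satisfies $3L\kappa\le\eta/4$.

Let $\Omega$ consist of all choices of one pattern per block, and let $\phi_\omega^l$ admit all arcs of label $l$ of $\omega$. Let $\nu^l_\omega$ be the law of a test arc of label $l$ in a uniformly chosen block, and $\bar\nu^l_\omega$ the law of its reversal. For each $(\pi,\omega,\omega')$ and each $l$, define a measure on routes by

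$$\mu_l(e)=J|A|\;\nu^l_\omega(e)\;\bar\nu^{\pi l}_{\omega'}(e).$$

If its total mass $Z_l$ is positive, draw a route $e_l$ from $\mu_l/Z_l$. In the general case, $R^\pi_{\omega\omega'}$ contains all the routes drawn. In the thin case, it contains only $e_l$ for one uniformly random $l$, if that route exists. All draws are independent. Property (i) is immediate.

Fix $f$ and $g$, and let $\pi,\omega,\omega'$ be independent and uniform. Let $m_l$ be the $\mu_l$-mass of the routes admitted by both $f_\omega$ and $g_{\omega'}$. In block $b$, the families $f$ and $g$ define rules as in Lemma 3, randomized by the other blocks. Denote the corresponding functions by $p_b$ and $\bar p_b$. By independence,

$$\mathbf E\sum_lm_l=\frac1J\sum_{b=1}^JL\,\mathbf E_{e\in A}[p_b(e)\bar p_b(e)]\le\frac14+\frac\eta4. \tag{16}$$

Let $F_l$ be the $\nu_\omega^l$-mass of the routes admitted by $f_\omega$, and $G_l$ the $\bar\nu^l_{\omega'}$-mass of those admitted by $g_{\omega'}$. At most one admitted arc enters a vertex, so $\sum_lF_l\le L/(L-1)\le2$. Likewise $\sum_lG_l\le2$.

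Given $\omega$ and $\pi$, the $\mu_l$-mass of a fixed set of routes is an average of $J$ independent variables with values in $[0,|A|]$. Its mean is the $\nu^l_\omega$-mass of the set, and its standard deviation is at most $\kappa$. The symmetric statement holds given $\omega'$ and $\pi$. Therefore, with $s_l=\min\{m_l,F_l,G_{\pi l}\}$,

$$\mathbf E|Z_l-1|\le\kappa,\qquad\mathbf E(m_l-s_l)\le2\kappa,\qquad\mathbf E\max_ls_l\le\Big(\mathbf E\sum_lF_lG_{\pi l}\Big)^{1/2}\le\frac2{\sqrt L}.$$

When $Z_l>0$, both plans admit $e_l$ with probability $m_l/Z_l\le m_l+|Z_l-1|$. In the general case, (13) and (16) show that the expectation of the left hand side in (iii) is at most

$$1-\exp\Big(-\frac14-\frac\eta4\Big)+\frac4{\sqrt L}+3L\kappa\le\frac1\tau+\frac{3\eta}4.$$

In the thin case it is at most $(1/4+\eta/4)/L+\kappa\le\lambda(1/4+3\eta/4)$. Since $\Pr(Z_l=0)\le\kappa$ for every $\pi$, each fraction in (ii) has expectation at least $\lambda(1-\eta/4)$.

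Each of these quantities is an average of at least $|\Omega|^2$ independent indicators. By Hoeffding's inequality, a deviation of $\lambda\eta/4$ in the unfavourable direction has probability at most $\exp(-\lambda^2\eta^2|\Omega|^2/8)$. There are $q^{2q|\Omega|}$ pairs $(f,g)$ and $L^2$ conditions in (ii). As $|\Omega|\ge2^J$ and $q=Jq_0$, some outcome satisfies all the conditions when $J$ is large. □

### 3.3. THE INEQUALITIES

Fix the objects of Proposition 2. Write $[s]=\{1,\dots,s\}$ and take $N=[s]^r\times\Omega$. For $u,v\in[s]^r$ and $\pi\in\Gamma$, put

$$x[u,v,\pi]=\frac1{|\Omega|^2}\sum_{\omega,\omega'}\ \sum_{e\in R^\pi_{\omega\omega'}}x_{(u,\omega),(v,\omega'),e}.$$

For a real $s\times s$ matrix $B$, let $\operatorname{disc}(B)=\max\{|\xi^{\top}B\zeta|:\xi,\zeta\in[-1,1]^s\}$. Suppose $\sum_{a,b}|B_{ab}|=1$. Draw $r$ independent pairs $(u_t,v_t)$ with probabilities $|B_{ab}|$, and let $\pi(u,v)\in\Gamma$ list the signs of the entries $B_{u_tv_t}$. Define the linear function

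$$\gamma_B(x)=\mathbf E_{u,v}\;x[u,v,\pi(u,v)].$$

Its coefficients are nonnegative, and in the thin case they form a thin vector.

PROPOSITION 3. *There is a constant $C_0$, independent of $s$ and $B$, such that*

$$\gamma_B(x)\le\lambda(1/t^*+\eta)+C_0\operatorname{disc}(B) \tag{17}$$

*is valid for $P^{nq}$.*

*Proof.* Let $\mathcal F$ be the finite set of all families of plans indexed by $\Omega$. By Lemma 1, a feasible binary solution gives families $f^u,g^v\in\mathcal F$ with $x[u,v,\pi]\le\operatorname{val}_\pi(f^u,g^v)$. Consider the Fourier expansion

$$\operatorname{val}_\pi(f,g)=\sum_{I\subseteq[r]}c_I(f,g)\prod_{t\in I}\pi_t,\qquad|c_I(f,g)|\le1.$$

The term $I=\emptyset$ is bounded by Proposition 2(iii). For $I\ne\emptyset$ and fixed $f,g\in\mathcal F$, condition on all pairs $(u_t,v_t)$ except one with $t\in I$. The definition of $\operatorname{disc}$ gives

$$\Big|\mathbf E\Big[\mathbf 1(f^u=f)\,\mathbf 1(g^v=g)\prod_{t\in I}\pi_t(u,v)\Big]\Big|\le\operatorname{disc}(B).$$

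Summing over $I$, $f$ and $g$ proves (17) with $C_0=L|\mathcal F|^2$. □

Call an inequality *local* if all its $x$-variables have the same origin or all have the same destination. Two $x$-variables conflict in (1)–(3) only if they share an origin or a destination. It follows that every clique inequality is local.

THEOREM 2. *For every $\varepsilon>0$ there are $n$, $q$, a valid inequality $\gamma\cdot x\le\gamma_0$ for $P^{nq}$ with binary coefficients and $\gamma_0>0$, and a point $(x,0)$ with coordinates in $[0,\varepsilon]$, such that the point satisfies all local valid inequalities and*

$$\gamma\cdot x\ge(\tau-\varepsilon)\gamma_0.$$

*The same holds for a thin $\gamma$, with $4$ in place of $\tau$.*

*Proof.* Let $B$ be a Hadamard matrix of order $s$, divided by $s^2$. Then $\operatorname{disc}(B)\le s^{-1/2}$, and all nonzero coefficients in (17) are equal. For the pair $((u,\omega),(v,\omega'))$, give the value $1/L$ to each route of $R^{\pi(u,v)}_{\omega\omega'}$ and zero to the others. By Proposition 2(ii), $\gamma_B(x)\ge\lambda(1-\eta)$.

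Keep only the variables of one origin $(u,\omega)$, setting the others to zero. The result is the average over $l$ of the binary vectors that select the routes of label $l$. Each of these is feasible, by Proposition 2(i) and Lemma 1. For one destination $(v,\omega')$, average instead over $l'$ the vectors that select the routes of label $\pi(u,v)l'$, all of which are admitted by $\phi^{l'}_{\omega'}$. Hence $(x,0)$ satisfies every local valid inequality.

It suffices to take $\eta$ small, $L\ge1/\varepsilon$, and then $s$ large. □

Thus the constants $4$ and $\tau$ in Theorem 1 are best possible. The supremum over $n$ and $q$ of the imperfection ratio of Marín's intersection graph lies in $[\tau,5]$.

## 4. Arbitrary Linear Formulations

A linear relaxation of the maximum cut problem on $s$ vertices is a linear system, independent of the graph, with variables $X_{ab}$ and possibly others. For each $\xi\in\{-1,1\}^s$ it must have a solution with $X_{ab}=\xi_a\xi_b$. Its value on a graph is the maximum of the average of $(1-X_{ab})/2$ over the edges. The following result, which builds on Charikar et al. (2009), will be used.

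THEOREM 3 (Kothari et al. (2017), Corollary 1.3). *For every $\delta>0$ there is $c>0$ such that, for large $s$, no linear relaxation of the maximum cut problem on $s$ vertices with fewer than $2^{s^c}$ inequalities has integrality gap less than $2-\delta$.*

THEOREM 4. *For every $\varepsilon>0$ there are $c>0$, $q_1$ and $n_1$ such that the following holds for all $q\ge q_1$ and $n\ge n_1$. Every relaxation $K$ of $P^{nq}$ with*

$$\operatorname{gap}(K)\le\tau-\varepsilon\qquad\text{or}\qquad\operatorname{gap}_1(K)\le4-\varepsilon$$

*has size at least $2^{n^c}$.*

*Proof.* Use the general case of Proposition 2 for the first hypothesis and the thin case for the second. Choose $\eta$ so that $(1-2\eta)/(1/t^*+2\eta)>t^*-\varepsilon$. This fixes $r$, $\Omega$, $\lambda$, $C_0$ and a number $q_1$ of hubs. Next choose an integer $d$, and then $\delta>0$, such that

$$2C_0\sqrt{2^{-d}+2\delta}\le\lambda\eta,\qquad rd\delta\le\min\{\eta,1/2\}.$$

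Let $s=\lfloor(n/|\Omega|)^{1/r}\rfloor$. Locations and hubs not needed in Section 3.3 are left unused.

Consider the system formed by $(x,y')\in K$, $X_{aa}=1$, $-1\le X_{ab}=X_{ba}\le1$ and

$$1-\sigma_1\cdots\sigma_dX_{a_0a_d}\le\sum_{t=1}^d(1-\sigma_tX_{a_{t-1}a_t}), \tag{18}$$

$$x[u,v,\pi]\ge\lambda\Big(1-\eta-\sum_{t=1}^r(1-\pi_tX_{u_tv_t})\Big). \tag{19}$$

Here (18) is imposed for all $a_0,\dots,a_d\in[s]$ and all signs $\sigma_t\in\{-1,1\}$, and (19) for all $u,v,\pi$. The size of the system exceeds that of $K$ by a polynomial in $s$.

This system is a relaxation of the maximum cut problem. Indeed, let $X_{ab}=\xi_a\xi_b$ with $\xi\in\{-1,1\}^s$. Inequality (18) holds because its left hand side is at most 2 and vanishes when all terms on the right do. Put $l(u)=(\xi_{u_1},\dots,\xi_{u_r})$. Leave all hubs open, and let the pair $((u,\omega),(v,\omega'))$ use the route of label $l(u)$ in $R^{l(u)l(v)}_{\omega\omega'}$, if present. The plans $\phi_\omega^{l(u)}$ and $\phi_{\omega'}^{l(v)}$ show that this solution lies in $P^{nq}\subseteq K$. For $\pi=l(u)l(v)$, inequality (19) follows from Proposition 2(ii). For any other $\pi$, its right hand side is negative.

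Suppose that the system has fewer inequalities than the bound of Theorem 3 for $\delta$. Every graph has a cut containing half of its edges, and the value of the relaxation is at most 1. So there is a graph whose cuts contain at most a fraction $1/2+\delta$ of the edges, together with a solution $(X,x,y')$ of value at least $1-\delta$.

Let $W$ be the random walk operator of this graph, and take inner products with respect to the distribution proportional to the degrees. The operator $T=(I-W)/2$ is self-adjoint, has spectrum in $[0,1]$, and maps $[-1,1]^s$ into itself. The bound on cuts gives $\langle\zeta,W\zeta\rangle\ge-2\delta$ for all sign vectors $\zeta$, and hence, by multilinearity, on $[-1,1]^s$. For such $\zeta$,

$$\|T\zeta\|^2\le\langle\zeta,T\zeta\rangle\le\tfrac12\|\zeta\|^2+\delta,\qquad\text{so that}\qquad\|T^d\zeta\|^2\le2^{-d}+2\delta.$$

Take a stationary walk $a_0,\dots,a_d$. At each step it stays, with $\sigma_t=1$, or moves along a random edge, with $\sigma_t=-1$, each with probability $1/2$. Put

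$$\tilde B_{ab}=\mathbf E\big[\sigma_1\cdots\sigma_d\,\mathbf 1(a_0=a,\ a_d=b)\big].$$

Then $\xi^\top\tilde B\zeta=\langle\xi,T^d\zeta\rangle$, so $\operatorname{disc}(\tilde B)\le\sqrt{2^{-d}+2\delta}$. Averaging (18) over the walk gives $\sum\tilde B_{ab}X_{ab}\ge1-d\delta$. In particular $1/2\le\sum|\tilde B_{ab}|\le1$. The normalized matrix $B=\tilde B/\sum|\tilde B_{ab}|$ therefore satisfies

$$C_0\operatorname{disc}(B)\le\lambda\eta,\qquad\sum_{a,b}B_{ab}X_{ab}\ge1-d\delta.$$

By (17), $\gamma_B\le\lambda(1/t^*+2\eta)$ on $P^{nq}$. On the other hand, averaging (19) with $\pi=\pi(u,v)$ gives

$$\gamma_B(x)\ge\lambda(1-\eta-rd\delta)\ge\lambda(1-2\eta).$$

The ratio exceeds $t^*-\varepsilon$, contrary to the hypothesis on $K$. Hence the size of $K$ is at least $2^{s^{c'}}-s^{O(1)}$ for some $c'>0$. Since $s=\Theta(n^{1/r})$, the theorem follows. □

The tree constraints are responsible for this lower bound. Without (2) and (3), fixing the binary vector $y'$ leaves a product of simplices. The disjunctive formulation of Balas (1998) then describes the polytope exactly with $O(2^qn^2q^2)$ inequalities, a polynomial number for fixed $q$.

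## 5. Conclusions

Three families of clique facets, which admit a formulation of size $O(n^2q^2)$, approximate $P^{nq}$ within a factor of 5. In the worst case, no linear formulation of size $2^{n^{o(1)}}$ lowers this factor by as much as ten per cent. For thin objective functions, no such formulation improves on their factor of 4 by any fixed amount.

Three questions remain open. The first is whether 5 can be replaced by $\tau$ for all points; by Theorem 1, only points with some routing variable bounded away from zero could prevent it. The second is whether semidefinite relaxations do better, since Theorem 3 does not apply to them. Finally, the examples given here are very large and their objective functions are not derived from transportation costs. It would be useful to know whether small inequalities of the form (17) help on practical instances.
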